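# A Short Proof of the Necessary Optimality Conditions for a Nonsmooth Bilevel Semi-Infinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the exact necessary optimality conditions of Jennane, Kalmoun and Lafhim for bilevel semi-infinite programs with locally Lipschitz data. The assumptions are partial calmness, inner semicompactness of the lower-level solution map (in the usual sense, which includes solvability of nearby feasible problems), the limiting constraint qualification, and the absence of nonzero singular multiplier vectors. We replace the value function by a quadratic envelope in the parameter, apply Fermat's rule at both levels, and take one limit. Lipschitz continuity of the value function, estimates of its subdifferentials and Clarke's calculus are not needed. Two evaluation points are misprinted in the published statement. We prove the corrected statement and show that both corrections are necessary.

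**Keywords:** Bilevel programming, semi-infinite programming, optimality conditions, value function, Moreau envelope, partial calmness.

**Mathematics Subject Classification:** 90C46, 49J52, 90C34.

## 1. Introduction

This paper concerns the bilevel program

$$\min_{x,y}\ F(x,y)\quad\text{s.t. } y\in S(x), \tag{1}$$

in which $S(x)$ denotes the solution set of

$$\min_y\ f(x,y)\quad\text{s.t. } g_t(x,y)\le 0\ \ \forall t\in T. \tag{2}$$

Throughout, $F,f,g_t:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are locally Lipschitz and $T$ is an arbitrary nonempty index set. We write $V(x)$ for the optimal value of (2).

Ye and Zhu [16] introduced partial calmness, under which the constraint $f(x,y)\le V(x)$ can be moved into the objective. For finite $T$, the resulting optimality conditions in terms of basic subgradients go back to Dempe, Dutta and Mordukhovich [5]; see also [13] and the self-contained account [12]. Infinite constraint systems were studied in [6] under convexity-type assumptions, and their marginal functions in [2]. Jennane, Kalmoun and Lafhim [8] treated the nonconvex program (1)–(2). Their main result is [8, Theorem 6.1].

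The proofs of such results that we know rest on three facts about $V$:

1. the basic and singular subdifferentials of $V$ admit upper estimates in terms of the data [14];
2. $V$ is locally Lipschitz, by the singular subdifferential or coderivative criterion [11];
3. $\partial(-V)\subset-\operatorname{co}\partial V$, which comes from identifying $\operatorname{co}\partial V$ with Clarke's generalized gradient.

Each is a substantial theorem. In [8] they are combined with the approximate extremal principle and the fuzzy sum rule. The recent penalty approach of Luo [9] assumes the Lipschitz continuity of $V$.

Our aim is to prove [8, Theorem 6.1] without any of these results. Under partial calmness, the reference point locally minimizes a function of the form $\varphi-V$ subject to the lower-level constraints. We let the follower move the parameter $x$ at a quadratic cost, which replaces $V$ by an envelope $V_k\le V$. Up to a quadratic term, $-V_k$ is a maximum of affine functions. Its subgradients are therefore convex combinations of $n+1$ slopes, each coming from a minimizer of the follower's relaxed problem. Fermat's rule for the two problems gives the required system approximately, and the qualification conditions allow us to let $k\to\infty$. Apart from elementary properties of the definitions, we use only compactness, convex separation and Carathéodory's theorem.

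The ingredients are classical. Proving multiplier rules by quadratic penalization is an idea of McShane [10], and doubling a variable is standard for viscosity solutions [3]. The subgradient formula for the negative of a Moreau envelope is a case of Danskin's theorem [4]; see [15, Theorem 10.31 and Example 10.32]. Moreau envelopes have been used in bilevel programming in [1, 7], where they act on the follower's variable $y$. Our contribution is to apply the envelope to the parameter, so that the sensitivity analysis of $V$ drops out of the proof. We have not found this argument in the literature.

Read literally, [8, Theorem 6.1] is false, for two reasons. First, two terms are printed at $(\bar x,\bar y)$ although the proof in [8] produces them at other lower-level solutions. Second, the wording of inner semicompactness there omits a solvability requirement that the proof uses. We prove the theorem with these points repaired and with no other added hypothesis. Examples 6.3 and 6.4 show that the repairs cannot be avoided.

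Section 2 fixes notation and recalls Fermat's rule. Section 3 states the assumptions and localizes the problem. Section 4 introduces the envelope. Sections 5 and 6 give the approximate and the exact conditions, followed by the two examples.

## 2. Preliminaries

All norms are Euclidean and $\mathbb B$ is the closed unit ball. For a locally Lipschitz function $h:\mathbb R^d\to\mathbb R$, a closed set $C\subset\mathbb R^d$ and $w\in C$, the Fréchet subdifferential and normal cone are

$$\widehat\partial h(w):=\{v \mid h(w')\ge h(w)+\langle v,w'-w\rangle+o(\|w'-w\|)\},$$

$$\widehat N(w;C):=\{v \mid \langle v,w'-w\rangle\le o(\|w'-w\|)\ \text{for } w'\in C\}.$$

The basic subdifferential $\partial h(w)$ consists of the limits of vectors $v^j\in\widehat\partial h(w^j)$ with $w^j\to w$. The basic normal cone $N(w;C)$ is obtained from $\widehat N$ in the same way, with $w^j\in C$.

We use the following elementary properties [11, 15]. The mappings $\partial h$ and $N(\cdot\,;C)$ have closed graphs, and $\partial h$ is locally bounded. Adding a $C^1$ function to $h$ translates $\partial h$ by its gradient. For convex $h$, $\partial h$ is the subdifferential of convex analysis.

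The next lemma is the textbook Fermat rule for a sum [15, Theorem 10.1 and Corollary 10.9]. We include its usual proof for completeness.

**Lemma 2.1.** *Let $h_1,\dots,h_l$ be locally Lipschitz and let $C$ be closed. If $\bar w$ is a local minimizer of $\sum_i h_i$ over $C$, then $0\in\sum_i\partial h_i(\bar w)+N(\bar w;C)$.*

*Proof.* Take a closed ball $B$ centered at $\bar w$ such that $\bar w$ minimizes the sum over $C\cap B$. Let $(w^j,v_1^j,\dots,v_l^j)$ minimize

$$\sum_i\Big[h_i(v_i)+\frac j2\|v_i-w\|^2\Big]+\|w-\bar w\|^2$$

over $(C\cap B)\times B^l$. The minimum is at most $\sum_i h_i(\bar w)$. Hence $v_i^j-w^j\to0$, and every cluster point $w$ of $(w^j)$ satisfies $\sum_ih_i(w)+\|w-\bar w\|^2\le\sum_ih_i(\bar w)$. Thus $w^j\to\bar w$.

For large $j$, minimality in each variable gives $a_i^j:=j(w^j-v_i^j)\in\widehat\partial h_i(v_i^j)$ and $-\sum_ia_i^j-2(w^j-\bar w)\in\widehat N(w^j;C)$. The $a_i^j$ are bounded, so we can pass to the limit along a subsequence. □

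## 3. The problem and its localization

Put

$$G(x):=\{y\mid g_t(x,y)\le0\ \ \forall t\in T\},\qquad C:=\operatorname{gph}G,\qquad V(x):=\inf_{y\in G(x)}f(x,y).$$

The set $C$ and the sets $S(x)$ are closed. For $w\in C$, let $\Upsilon(w)$ be the set of finitely supported families $\lambda=(\lambda_t)_{t\in T}$ with $\lambda_t\ge0$ and $\lambda_tg_t(w)=0$ for all $t$. Define

$$\Lambda(w):=\bigcup_{\lambda\in\Upsilon(w)}\ \sum_{t\in\operatorname{supp}\lambda}\lambda_t\,\partial g_t(w),$$

where an empty sum equals $\{0\}$. The two qualification conditions of [8] at a point $w\in C$ are

$$N(w;C)\subset\Lambda(w), \tag{LCQ}$$

$$(\alpha,0)\in\Lambda(w),\ \alpha\in\mathbb R^n\ \Longrightarrow\ \alpha=0. \tag{Q}$$

Condition (25) of [8] is (Q) at $(\bar x,y)$ for all $y\in S(\bar x)$. Condition (26) of [8] is (Q) at $(\bar x,\bar y)$.

From now on, $\bar u=(\bar x,\bar y)$ is a feasible point of (1), so that $f(\bar u)=V(\bar x)$.

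**Definition 3.1.** [16] Problem (1) is *partially calm* at $\bar u$ with constant $\rho>0$ if there is a neighborhood $U$ of $(\bar u,0)$ such that

$$F(x,y)-F(\bar u)+\rho|p|\ge0$$

whenever $(x,y,p)\in U$, $(x,y)\in C$ and $f(x,y)-V(x)+p=0$.

**Definition 3.2.** The mapping $S$ is *inner semicompact* at $\bar x$ if, for every sequence $x^k\to\bar x$ with $G(x^k)\neq\emptyset$, there are $y^k\in S(x^k)$, for large $k$, having a convergent subsequence. It is *inner semicontinuous* at $\bar u$ if one can always arrange that $y^k\to\bar y$.

The standard definition [11, Definition 1.63] asks this of all sequences $x^k\to\bar x$, so it implies ours. The definition of inner semicompactness in [8, Definition 2.3] tests only sequences with $S(x^k)\ne\emptyset$. The proofs of Theorems 4.5 and 4.6 there need the standard meaning, and Example 6.4 shows that the weaker wording does not suffice.

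Set

$$\varphi(u):=\rho^{-1}\big(F(u)-F(\bar u)\big)+f(u),\qquad\text{so that }\varphi(\bar u)=V(\bar x).$$

Part (a) of the next lemma is the exact penalization of [16].

**Lemma 3.3.** *Suppose that* (1) *is partially calm at $\bar u$ with constant $\rho$ and that $S$ is inner semicompact at $\bar x$. Then there are $r>0$ and a compact set $D\subset C$ such that:*

(a) *$V(x)\le\varphi(x,y)$ for all $(x,y)\in C\cap(\bar u+r\mathbb B)$;*

(b) *if $\|x-\bar x\|\le r$ and $G(x)\ne\emptyset$, then $(x,z)\in D$ for some $z\in S(x)$.*

*If $S$ is inner semicontinuous at $\bar u$, we can also arrange that $\bar u$ is the only point of $D$ with first component $\bar x$.*

*Proof.* Choose $\delta>0$ with $(\bar u+\delta\mathbb B)\times[-\delta,\delta]\subset U$. Then choose $r\in(0,\delta]$ such that $F\ge F(\bar u)-\rho\delta$ on $\bar u+r\mathbb B$. Let $u=(x,y)\in C$ lie in this ball and put $\tau:=f(u)-V(x)\ge0$. Then $F(u)-F(\bar u)+\rho\tau\ge0$. This follows from partial calmness if $\tau\le\delta$, and from the choice of $r$ otherwise. So (a) holds.

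Let $d(x):=\operatorname{dist}(\bar y,S(x))$, with $d(x)=\infty$ if $S(x)=\emptyset$. Inner semicompactness excludes a sequence $x^k\to\bar x$ with $G(x^k)\ne\emptyset$ and $d(x^k)\to\infty$. After decreasing $r$, the function $d$ is therefore bounded on $X:=\{x\in\bar x+r\mathbb B\mid G(x)\ne\emptyset\}$. The set

$$D:=\operatorname{cl}\{(x,z)\mid x\in X,\ z\in S(x),\ \|z-\bar y\|=d(x)\}$$

is a compact subset of $C$ and satisfies (b). Under inner semicontinuity, $d(x)\to0$ as $x\to\bar x$ in $X$, which gives the last assertion. □

## 4. An envelope of the marginal function

We keep the assumptions and notation of Lemma 3.3. For $k=1,2,\dots$ and $x\in\mathbb R^n$, define

$$V_k(x):=\min_{(\xi,z)\in D}\Big\{f(\xi,z)+\frac k2\|x-\xi\|^2\Big\}.$$

Let $P_k(x)$ be the nonempty compact set of minimizers. By Lemma 3.3(b),

$$V_k(x)\le V(\xi)+\frac k2\|x-\xi\|^2\le f(\xi,z)+\frac k2\|x-\xi\|^2\quad\text{if }(\xi,z)\in C,\ \|\xi-\bar x\|\le r. \tag{3}$$

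**Lemma 4.1.** (i) *The function $V_k$ is locally Lipschitz, and*

$$\partial(-V_k)(x)\subset\operatorname{co}\{k(\xi-x)\mid(\xi,z)\in P_k(x)\}.$$

(ii) *Let $x^k\to\bar x$ with $\limsup_kV_k(x^k)\le V(\bar x)$, and let $w^k\in P_k(x^k)$. Then every cluster point of $(w^k)$ is a point $(\bar x,y)\in D$ with $y\in S(\bar x)$, and $V_k(x^k)\to V(\bar x)$.*

*Proof.* (i) The function

$$h(x):=\frac k2\|x\|^2-V_k(x)=\max_{(\xi,z)\in D}\Big\{k\langle\xi,x\rangle-\frac k2\|\xi\|^2-f(\xi,z)\Big\}$$

is finite and convex, and the maximum is attained exactly on $P_k(x)$. So $V_k$ is locally Lipschitz and $\partial(-V_k)(x)=\partial h(x)-kx$.

Take $v\in\partial h(x)$, a direction $b\in\mathbb R^n$, and $(\xi_j,z_j)\in P_k(x+b/j)$. Then

$$\langle v,b\rangle\le j\,[h(x+b/j)-h(x)]\le k\langle\xi_j,b\rangle .$$

A cluster point $(\xi,z)$ of this sequence lies in $P_k(x)$ by continuity, and it satisfies $\langle v,b\rangle\le k\langle\xi,b\rangle$. Since $b$ is arbitrary, $v$ cannot be strictly separated from the compact convex set $\operatorname{co}\{k\xi\mid(\xi,z)\in P_k(x)\}$. Hence $v$ belongs to that set.

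(ii) Write $w^k=(\xi^k,z^k)$. The numbers $f(w^k)+\frac k2\|x^k-\xi^k\|^2=V_k(x^k)$ are bounded above, and $f$ is bounded on $D$. Hence $\xi^k\to\bar x$. Every cluster point is thus a point $(\bar x,y)\in D\subset C$, and

$$V(\bar x)\le f(\bar x,y)\le\limsup_kV_k(x^k)\le V(\bar x).$$

So $y\in S(\bar x)$. By compactness of $D$ it follows that $f(w^k)\to V(\bar x)$. Since $V_k(x^k)\ge f(w^k)$, we obtain $V_k(x^k)\to V(\bar x)$. □

## 5. Approximate necessary optimality conditions

Let $\Delta:=\{\sigma\in\mathbb R^{n+1}_+\mid\sum_s\sigma_s=1\}$. The index $s$ always runs through $1,\dots,n+1$. The following result does not require (LCQ) or (Q).

**Theorem 5.1.** *Suppose that* (1) *is partially calm at $\bar u$ with constant $\rho$ and that $S$ is inner semicompact at $\bar x$. Then there are points $y_s\in S(\bar x)$ and sequences $u^k\to\bar u$ in $C$, $w_s^k\to(\bar x,y_s)$ in $C$, $\sigma^k\in\Delta$ and $q_s^k\in\mathbb R^n$ such that*

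$$\Big(\sum_s\sigma_s^kq_s^k,\,0\Big)-2(u^k-\bar u)\in\rho^{-1}\partial F(u^k)+\partial f(u^k)+N(u^k;C), \tag{4}$$

$$(q_s^k,0)\in\partial f(w_s^k)+N(w_s^k;C)\quad\text{for all } s. \tag{5}$$

*If $S$ is inner semicontinuous at $\bar u$, one can take $y_s=\bar y$ for all $s$.*

*Proof.* Let $u^k=(x^k,y^k)$ minimize

$$\Phi_k(u):=\varphi(u)-V_k(x)+\|u-\bar u\|^2,\qquad u=(x,y),$$

over the compact set $C\cap(\bar u+r\mathbb B)$. On this set, (3) with $\xi=x$ and Lemma 3.3(a) give

$$V_k(x)\le V(x)\le\min\{\varphi(u),f(u)\}.$$

In particular, Lemma 4.1(ii) applies to the constant sequence $\bar x$ and gives $V_k(\bar x)\to V(\bar x)$. Therefore

$$\|u^k-\bar u\|^2\le\Phi_k(u^k)\le\Phi_k(\bar u)=V(\bar x)-V_k(\bar x)\to0 .$$

For large $k$, the point $u^k$ is thus a local minimizer of $\Phi_k$ over $C$. Lemma 2.1 yields

$$0\in\rho^{-1}\partial F(u^k)+\partial f(u^k)+\partial(-V_k)(x^k)\times\{0\}+2(u^k-\bar u)+N(u^k;C).$$

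By Lemma 4.1(i) and Carathéodory's theorem in $\mathbb R^n$, the element of $\partial(-V_k)(x^k)$ in this inclusion equals $-\sum_s\sigma_s^kq_s^k$, where

$$\sigma^k\in\Delta,\qquad q_s^k=k(x^k-\xi_s^k),\qquad w_s^k=(\xi_s^k,z_s^k)\in P_k(x^k).$$

This proves (4).

We have $V_k(x^k)\le f(u^k)\to V(\bar x)$, so Lemma 4.1(ii) also applies to $(x^k)$. Along a subsequence, $w_s^k\to(\bar x,y_s)\in D$ with $y_s\in S(\bar x)$ for every $s$. In the inner semicontinuous case, $y_s=\bar y$ by Lemma 3.3.

Finally, $\|\xi_s^k-\bar x\|<r$ for large $k$. By (3), $w_s^k$ is then a local minimizer of $(\xi,z)\mapsto f(\xi,z)+\frac k2\|x^k-\xi\|^2$ over $C$. Lemma 2.1 gives (5). □

## 6. Exact necessary optimality conditions

We can now prove the main result of [8]. Our $q_s$ and $\lambda$ are denoted there by $u_s$ and $\upsilon$.

**Theorem 6.1.** *Let $\bar u=(\bar x,\bar y)$ be an optimal solution of* (1) *at which* (1) *is partially calm with constant $\rho$. Suppose that $S$ is inner semicompact at $\bar x$, and that* (LCQ) *and* (Q) *hold at $(\bar x,y)$ for every $y\in S(\bar x)$. Then there are $\sigma\in\Delta$, vectors $q_s\in\mathbb R^n$, points $y_s\in S(\bar x)$ and finitely supported nonnegative multipliers $\lambda=(\lambda_t)$ and $\gamma^s=(\gamma_t^s)$, $s=1,\dots,n+1$, such that*

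$$\Big(\sum_{s=1}^{n+1}\sigma_sq_s,\,0\Big)\in\rho^{-1}\partial F(\bar u)+\partial f(\bar u)+\sum_{t\in\operatorname{supp}\lambda}\lambda_t\,\partial g_t(\bar u), \tag{6}$$

$$(q_s,0)\in\partial f(\bar x,y_s)+\sum_{t\in\operatorname{supp}\gamma^s}\gamma_t^s\,\partial g_t(\bar x,y_s)\quad\text{for all } s, \tag{7}$$

$$\lambda_tg_t(\bar u)=0,\qquad\gamma_t^sg_t(\bar x,y_s)=0\quad\text{for all } s \text{ and all } t\in T. \tag{8}$$

*Proof.* Take the sequences of Theorem 5.1. The subgradients of $F$ and $f$ that occur in (4) and (5) are bounded.

Suppose that $\|q_s^k\|\to\infty$ along a subsequence, for some $s$. Dividing (5) by $\|q_s^k\|$ and passing to a further subsequence, we find a unit vector $\alpha$ with

$$(\alpha,0)\in N((\bar x,y_s);C)\subset\Lambda(\bar x,y_s).$$

This contradicts (Q). Hence all the sequences $(q_s^k)$ are bounded, and so are the normal vectors in (4) and (5).

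Pass to a subsequence along which $\sigma^k\to\sigma$, $q_s^k\to q_s$, and all these subgradients and normals converge. Closedness of the graphs gives

$$\Big(\sum_s\sigma_sq_s,0\Big)\in\rho^{-1}\partial F(\bar u)+\partial f(\bar u)+N(\bar u;C),\qquad(q_s,0)\in\partial f(\bar x,y_s)+N((\bar x,y_s);C).$$

Applying (LCQ) at $\bar u$ and at each $(\bar x,y_s)$, we obtain $\lambda\in\Upsilon(\bar u)$ and $\gamma^s\in\Upsilon(\bar x,y_s)$ satisfying (6)–(8). □

The same argument gives [8, Theorem 6.2].

**Theorem 6.2.** *Let $\bar u$ be an optimal solution of* (1) *at which* (1) *is partially calm with constant $\rho$. Suppose that $S$ is inner semicontinuous at $\bar u$ and that* (LCQ) *and* (Q) *hold at $\bar u$. Then the conclusion of Theorem 6.1 holds with $y_s=\bar y$ for all $s$.*

*Proof.* Theorem 5.1 provides $y_s=\bar y$. The preceding proof uses (LCQ) and (Q) only at $\bar u$ and at the points $(\bar x,y_s)$. □

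System (41) of [8] has $\partial f(\bar u)$ in place of $\partial f(\bar x,y_s)$ in (7), and $\gamma_t^sg_t(\bar u)=0$ in (8). The proof given there leads to our version, through formula (45) and the choice $\gamma^s\in\Upsilon(\bar x,y_s)$. The first example shows that each of the two misprints makes the statement false.

**Example 6.3.** Let $n=m=1$, $T=\{1,2\}$ and

$$F=x+x^2+y,\qquad f=xy+y(1-y),\qquad g_1=y-1,\qquad g_2=-y.$$

Then $V(x)=\min\{0,x\}$. Moreover, $S(x)=\{0\}$ for $x>0$, $S(0)=\{0,1\}$, and $S(x)=\{1\}$ for $x<0$. So $S$ is inner semicompact at $0$, and $\bar u=(0,0)$ is the optimal solution.

For $0\le y\le\frac12$ we have $F+2(f-V)\ge|x|+2xy\ge0$, which gives partial calmness with $\rho=2$. Conditions (LCQ) and (Q) hold on all of $C=\mathbb R\times[0,1]$. The relevant gradients are

$$\nabla F(\bar u)=(1,1),\qquad\nabla f(0,0)=(0,1),\qquad\nabla f(0,1)=(1,-1).$$

System (6)–(8) holds with $\sigma=(\frac12,\frac12)$, $\lambda=(0,\frac32)$, $y_1=q_1=0$, $\gamma^1=(0,1)$, $y_2=q_2=1$ and $\gamma^2=(1,0)$.

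In any solution, (6) forces $\sum_s\sigma_sq_s=\rho^{-1}\ne0$. With $\partial f(\bar u)$ in (7), all $q_s$ would vanish. With $\gamma_t^sg_t(\bar u)=0$ in (8), we would have $\gamma_1^s=0$. This rules out $y_s=1$ in (7), and again all $q_s$ would vanish. □

The second example shows that inner semicompactness must include the solvability of nearby feasible problems, even when $V$ is Lipschitz.

**Example 6.4.** Let $n=m=1$, with the single constraint $g\equiv-1$, and

$$F=x,\qquad f=-\frac{|x|^3y^2}{1+x^2y^2}.$$

Then $V(x)=-|x|$, $S(0)=\mathbb R$, and $S(x)=\emptyset$ for $x\ne0$. Hence $\bar u=(0,0)$ is optimal. The inner semicompactness condition holds trivially along sequences with $S(x^k)\ne\emptyset$, and (LCQ) and (Q) hold everywhere. For $|xy|\le1$,

$$F+2(f-V)=x+\frac{2|x|}{1+x^2y^2}\ge0,$$

so the problem is partially calm at $\bar u$.

However, $f$ is $C^1$ with $\nabla f(0,y)=0$ for all $y$. Thus (7) gives $q_s=0$ for all $s$, whereas (6) requires $\sum_s\sigma_sq_s=\rho^{-1}$. □

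## 7. Conclusion

For locally Lipschitz data, partial calmness and inner semicompactness yield the approximate system (4)–(5) through one quadratic envelope of the value function. Conditions (LCQ) and (Q) are needed only afterwards, to bound the vectors $q_s^k$ and to express normals by multipliers. This proves the corrected form of [8, Theorem 6.1], together with [8, Theorem 6.2], without any sensitivity theory for the value function.
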